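# On the Complexity of Separating n-step MIR and Partition Inequalities for Integer Knapsack and Single-node Capacitated Flow Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Wolsey [Discrete Applied Mathematics 59 (1995) 57–74] described the integer knapsack polyhedron with divisible coefficients by *partition inequalities* and separated them in polynomial time. Kianfar [Discrete Applied Mathematics 160 (2012) 1567–1582] showed that, for arbitrary coefficients, they are dominated by *n-step mixed integer rounding (MIR)* inequalities whose parameters are taken from the coefficients. We determine the computational price of this extra strength. For the knapsack set and two single-node flow sets, with integer data of unary length $L_u$, enumeration separates these n-step MIR inequalities in time $L_u^{O(\log L_u)}$. We prove that time $L_u^{o(\log L_u)}$ is impossible under the Exponential Time Hypothesis, and that the problem is NP-complete for binary data. Unconditionally, the n-step MIR relaxation of a knapsack set with right-hand side $b$ can require extended formulations of size $b^{\Omega(\log b)}$. In contrast, the weaker partition relaxation and the convex hull both have pseudo-polynomial formulations. We also show that, for the knapsack set, $k$ steps approximate the whole family within the sharp factor $1-2^{-k-1}$. Finally, for the multi-arc flow set with divisible capacities, we separate the inequalities in polynomial time.

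*Key words:* n-step mixed integer rounding, partition inequality, separation, quasi-polynomial time, extended formulation, submodular function

## 1. Introduction

A family of valid inequalities is useful in a cutting plane algorithm only to the extent that its violated members can be found. We study this problem for the integer knapsack set

$$X=\Big\{x\in\mathbb Z_+^N:\ \sum\nolimits_{j=1}^N C_jx_j\ge b\Big\}$$

and the single-node capacitated flow sets

$$Y=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+:\ y\le\sum\nolimits_{j=1}^N C_jx_j,\ y\le b\Big\},$$

$$Z=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+^N:\ \sum\nolimits_{j=1}^N y_j\le b,\ y_j\le C_jx_j\text{ for all }j\Big\}.$$

Throughout, $b$ and $C_1\le\dots\le C_N$ are positive integers. We write $X_d$, $Y_d$ and $Z_d$ when each $C_j$ divides $C_{j+1}$.

Pochet and Wolsey [16] introduced partition inequalities for $X$, $X_d$, $Y_d$ and $Z_d$. For $X_d$ and $Y_d$ they obtained the convex hull and polynomial separation algorithms. Kianfar [11] applied the n-step MIR functions of Kianfar and Fathi [12] to these sets, choosing the parameters among the $C_j$. The resulting inequalities need no divisibility and dominate the partition inequalities. There can be exponentially many of them, and their separation is not addressed in [11]. This raises the question of whether the stronger family is harder to separate than the one it replaces.

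Earlier results do not answer it. Dash, Goycoolea and Günlük [4] separate two-step MIR inequalities from one row in polynomial time, provided the cut differs sufficiently from the associated MIR cut. Chen and Dai [3] give separation algorithms for continuous knapsack sets with divisible capacities. Separating split cuts is strongly NP-hard for systems with many rows [1]. For one 0–1 knapsack row, separation is NP-complete for cover inequalities [13], and for extended cover, $(1,k)$-configuration and weight inequalities [5]. However, cover, extended cover and weight inequalities can all be separated in pseudo-polynomial time [10].

In this paper, we show that n-step MIR inequalities behave differently. Under the Exponential Time Hypothesis (ETH), their separation for $X$, $Y$ and $Z$ has quasi-polynomial complexity on unary data, and plain enumeration is optimal up to a constant factor in the exponent. Other problems of such intermediate complexity are known [14], but we are not aware of one among knapsack cuts. For $X$, we prove an unconditional analogue for extended formulations. The partition inequalities and $\mathrm{conv}(X)$ both have pseudo-polynomial formulations, so the n-step MIR relaxation is harder than the two polyhedra between which it lies.

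We also obtain two positive results. For $X$, the inequalities with at most $k$ steps imply all the others up to the factor $1-2^{-k-1}$, which is sharp. For $Z_d$, the inequalities define a polymatroid for each fixed $x$, and so can be separated in polynomial time. The main tool for arbitrary coefficients is to read an n-step MIR function as a probability distribution function.

Section 2 collects the background. Sections 3, 4 and 5 treat $X$, $Y$ and $Z$ in turn, and Section 6 concludes.

## 2. Brief review

### 2.1. n-step MIR inequalities for X, Y and Z

Let $J=\{1,\dots,N\}$, and write $y(S)=\sum_{j\in S}y_j$ for any vector $y$. Let $\alpha=(\alpha_1,\dots,\alpha_n)$, $n\ge0$, be a sequence of positive reals. Put

$$u^{(0)}=u,\qquad u^{(k)}=u^{(k-1)}-\alpha_k\lfloor u^{(k-1)}/\alpha_k\rfloor,\qquad \kappa_k=\lceil b^{(k-1)}/\alpha_k\rceil,\qquad K_k=\kappa_1\cdots\kappa_k,$$

with $K_0=1$. Assume that

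$$b^{(n)}>0\quad\text{and}\quad \kappa_k\alpha_k\le\alpha_{k-1}\ \text{ for }k=2,\dots,n. \tag{1}$$

For $0\le u\le b$, let $l$ be the first index in $\{1,\dots,n\}$ with $u^{(l)}\ge b^{(l)}$, and let $l=n$ if there is none. Define

$$\nu_\alpha(u)=\sum_{k=1}^{l}\frac1{K_k}\Big\lfloor \frac{u^{(k-1)}}{\alpha_k}\Big\rfloor+\frac1{K_l}\min\Big\{1,\frac{u^{(l)}}{b^{(l)}}\Big\}, \tag{2}$$

and set $\nu_\alpha(u)=\nu_\alpha(b)=1$ for $u>b$. Then $\mu_\alpha=K_nb^{(n)}\nu_\alpha$ is the n-step MIR function, truncated at its value at $b$. It is nondecreasing and subadditive [12]. For $n=0$ it equals $\min\{u,b\}$.

Deleting a step with $\kappa_k=1$ preserves (1) and does not change (2). We therefore call $\alpha$ a *chain* if it satisfies (1) and all $\kappa_k\ge2$. A *coefficient chain* is a chain whose entries are among the $C_j$. For every chain and every $S\subseteq J$, the inequalities

$$\sum\nolimits_{j\in J}\nu_\alpha(C_j)x_j\ge1, \tag{3}$$

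$$\sum\nolimits_{j\in J}\mu_\alpha(C_j)x_j+b-y\ge\mu_\alpha(b), \tag{4}$$

$$\sum\nolimits_{j\in S}\mu_\alpha(C_j)x_j+b-y(S)\ge\mu_\alpha(b) \tag{5}$$

are valid for $X$, $Y$ and $Z$, respectively [11, 12]. As in [11], the *families* (3)–(5) use coefficient chains, and in (5) the entries come from $\{C_j:j\in S\}$. The empty chain gives the defining inequality with its coefficients truncated at $b$.

Let $P$ be the set of $x\ge0$ satisfying family (3). Let $P_k$ be the relaxation of $P$ given by the coefficient chains with at most $k$ steps.

For $Y_d$, family (4) and the bounds $x\ge0$, $0\le y\le b$ describe the convex hull, and a violated member can be found in polynomial time ([16], with Theorem 13 and Corollary 15 of [11]).

### 2.2. Partition inequalities for X

We number the blocks from the largest coefficients down. Choose $N+1=i_0>i_1>\dots>i_p=1$ with $C_{i_1}\le b$. Block $t$ is $\{i_t,\dots,i_{t-1}-1\}$, and its *leader* is $C_{i_t}$. Put

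$$\beta_0=b,\qquad \gamma_t=\lceil\beta_{t-1}/C_{i_t}\rceil,\qquad \beta_t=\beta_{t-1}-(\gamma_t-1)C_{i_t}.$$

If $\gamma_tC_{i_t}\le C_{i_{t-1}}$ for $t=2,\dots,p$, then the partition inequality

$$\sum_{t=1}^p\frac1{\gamma_1\cdots\gamma_t}\sum_{j=i_t}^{i_{t-1}-1}\min\{\lceil C_j/C_{i_t}\rceil,\gamma_t\}\,x_j\ge1 \tag{6}$$

is valid for $X$ [16]. Its *associated chain* is obtained from the sequence of leaders by stopping before the first zero remainder and deleting the steps with $\gamma_t=1$. Each coefficient of (6) is at least the corresponding coefficient of (3) for this chain [11, Theorem 7 and Corollary 8].

### 2.3. Separation and extended formulations

The input of a separation problem consists of the data and a rational point of the linear relaxation. The question is whether the point violates a member of the family. We denote the binary input length by $L$. We denote by $L_u$ the length when all integers, including numerators and denominators, are written in unary.

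In *$\varepsilon$-separation* for (3), one must answer yes if some member has left-hand side below $1-\varepsilon$, and no if the point lies in $P$.

ETH states that, for some $\delta>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\delta s})$. By the sparsification lemma [8] and the standard reductions, it implies the same statement, with another $\delta$, for two further problems: 3-colorability with $s$ vertices, and subset sum with $s$ numbers of $O(s)$ bits.

The *size* of a linear extended formulation is its number of inequalities. We use the following combination of the factorization argument of Yannakakis [17] with the rectangle covering bound of Kaibel and Weltge [9]. The matrix in it comes from Fiorini et al. [6].

**Fact.** *Suppose a set has points $x^a$ and valid inequalities indexed by $\beta$, where $a,\beta\in\{0,1\}^s$. If the slack of $x^a$ in inequality $\beta$ is always a positive multiple of $(1-a^\top\beta)^2$, then every extended formulation of the set has size at least $1.5^s-1$.*

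## 3. Separation for X

Section 3.1 contains two lemmas. We prove upper bounds in Section 3.2 and lower bounds in Section 3.3, and we compare with partition inequalities in Section 3.4.

### 3.1. Preliminary lemmas

Given a chain $\alpha$, let $\xi_k$ be uniform on $\{0,\dots,\kappa_k-1\}$ and let $U_n$ be uniform on $[0,b^{(n)}]$, all independent. Put $U_{k-1}=\xi_k\alpha_k+U_k$, and let $F_k$ be the distribution function of $U_k$.

**Lemma 1.** *For every chain $\alpha$:*

(i) *$U_0$ is uniform on a union $E\subseteq[0,b]$ of $K_n$ disjoint intervals of length $b^{(n)}$, and $\nu_\alpha=F_0$. Thus $\mu_\alpha(u)$ is the length of $E\cap[0,u]$, and $\mu_\alpha(u)\le u$.*

(ii) *$\nu_\alpha(u)+\nu_\alpha(b-u')=1-\Pr(u\le U_0\le u')$ for $0\le u\le u'\le b$.*

(iii) *$F_{k-1}(u)\ge\min\{1,u/(\kappa_k\alpha_k)\}$ for $u\ge0$ and $k=1,\dots,n$.*

*Proof.* We have $b^{(k-1)}=(\kappa_k-1)\alpha_k+b^{(k)}$ and $b^{(k)}<\alpha_k$. By downward induction, $U_k$ is uniform on $K_n/K_k$ disjoint intervals of length $b^{(n)}$ in $[0,b^{(k)}]$, and is symmetric about $b^{(k)}/2$. Conditioning on $\xi_k$ gives

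$$F_{k-1}(u)=\frac{\lfloor u/\alpha_k\rfloor+F_k(u-\alpha_k\lfloor u/\alpha_k\rfloor)}{\kappa_k}\qquad\text{for }0\le u<\kappa_k\alpha_k. \tag{7}$$

Applying (7) for $k=1,\dots,l$ yields (2), which proves (i). The symmetry of $U_0$ then gives (ii).

For (iii), suppose $F_k(v)\ge v/\alpha_k$ on $[0,\alpha_k]$, as is true for $k=n$. Then (7) gives (iii) for this $k$. If $k\ge2$, then (1) gives $F_{k-1}(v)\ge v/\alpha_{k-1}$ on $[0,\alpha_{k-1}]$, and the induction continues. □

**Example 1.** For $b=56$ and $\alpha=(20,6)$ we get $E=\{0,20,40\}+\{0,6,12\}+[0,4]$. Hence $\mu_\alpha(25)=16$, $\mu_\alpha(48)=30$ and $\mu_\alpha(56)=36$, in agreement with Example 1 of [11]. □

By Lemma 1(ii), two coefficients of an inequality measure the probability of an interval. The next lemma lets us control where the distribution lies. Fix integers $m\ge2$ and $D\ge1$, and set

$$A_i=14\cdot8^{m-i}D\ \ (1\le i\le m),\qquad b=\sum_{i=1}^mA_i+D=(2\cdot8^m-1)D,\qquad \eta=\tfrac12\,8^{-m}. \tag{8}$$

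Note that $\eta b<D$ and $A_i+\dots+A_m+2D=\frac87A_i$. Call a chain *regular* if it has at least $m$ steps and, for all $i\le m$,

$$\kappa_i=2\qquad\text{and}\qquad v_i:=\alpha_i-A_i\ge-\eta A_i.$$

A *window* is a pair $w=(T,t)$ with $T\subseteq\{1,\dots,m\}$ and $t\in\{0,\dots,D-1\}$. Put $u_w=A(T)+t$ and $u'_w=b-u_w-1$. Define

$$B(\alpha)=2^m\sum_{i=1}^m\nu_\alpha(A_i)-(2^m-1),\qquad \pi_w(\alpha)=2^m\big(1-\nu_\alpha(u_w)-\nu_\alpha(u'_w)\big).$$

**Lemma 2.** *With the data (8):*

(i) *Every chain has $B(\alpha)\ge0$, and every irregular chain has $B(\alpha)>\eta$.*

(ii) *Every chain has $\pi_w(\alpha)\ge0$ and $\sum_w\pi_w(\alpha)\le2^m$. A regular chain has $|v_i|\le2D$ and*
$$\pi_{(T,t)}(\alpha)=\Pr\big(t\le v(T)+U_m\le t+1\big).$$

(iii) *If $v_1,\dots,v_m\ge0$ and $\sum_iv_i<D$, then $(A_1+v_1,\dots,A_m+v_m)$ is a regular chain with $b^{(m)}=D-\sum_iv_i$ and $B(\alpha)=0$.*

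*Proof.* (i) Let $\delta_i=2^i\big(1-\sum_{l\le i}\nu_\alpha(A_l)\big)$, so that $\delta_0=1$ and $B(\alpha)=1-\delta_m$. Since $\sum_{l<i}A_l+2A_i\ge b$, subadditivity and monotonicity give $2^i\nu_\alpha(A_i)\ge\delta_{i-1}$. Hence
$$\delta_i=2\delta_{i-1}-2^i\nu_\alpha(A_i)\le\delta_{i-1},$$
and $B(\alpha)\ge0$.

Suppose $B(\alpha)\le\eta$. Then every $\delta_i$ lies in $[1-\eta,1]$, so $2^i\nu_\alpha(A_i)\le1+\eta$. Assume inductively that the first $i-1$ steps exist and satisfy the regularity conditions. Then
$$b^{(i-1)}=b-\sum_{l<i}\alpha_l\le\sum_{l\ge i}A_l+D+\eta b\le\tfrac87A_i.$$
Since $A_i<\alpha_l$ for $l<i$, we also have
$$F_{i-1}(A_i)=2^{i-1}\nu_\alpha(A_i)\le\frac{1+\eta}2<\frac7{12}.$$

If the chain had only $i-1$ steps, we would have $F_{i-1}(A_i)\ge7/8$. If $\kappa_i\ge3$, then $\kappa_i\alpha_i<\frac32b^{(i-1)}\le\frac{12}7A_i$, and Lemma 1(iii) would give $F_{i-1}(A_i)\ge7/12$. So step $i$ exists and $\kappa_i=2$. Lemma 1(iii) now gives $\alpha_i\ge A_i/(1+\eta)\ge(1-\eta)A_i$. Hence $\alpha$ is regular.

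(ii) By Lemma 1(ii), $\pi_w(\alpha)=2^m\Pr(u_w\le U_0\le u_w+1)$. The $u_w$ are distinct integers, which gives the first claim.

For a regular chain, $v(T)\ge-\eta b\ge-D$ for every $T$, and $b^{(m)}=D-\sum_iv_i$. Applying the first bound to $T$ and to its complement gives
$$-D\le v(T)+\zeta\le2D\qquad\text{for all }\zeta\in[0,b^{(m)}].$$
In particular $|v_i|\le2D$. With $I=\{i\le m:\xi_i=1\}$, we have $U_0=A(I)+v(I)+U_m$. The numbers $A(T)$ are distinct multiples of $14D$, so $U_0\in[u_w,u_w+1]$ forces $I=T$. The event $I=T$ has probability $2^{-m}$ and is independent of $U_m$, which gives the formula.

(iii) By induction, $b^{(i)}=\sum_{l>i}A_l+D-\sum_{l\le i}v_l\in(0,A_i)$ and $\kappa_i=2$. Condition (1) holds because $2(A_i+D)\le A_{i-1}$. Finally, $b^{(i)}<A_i\le\alpha_i$ gives $\nu_\alpha(A_i)=\Pr(\xi_1=\dots=\xi_i=0)=2^{-i}$. □

### 3.2. A few steps give almost all the strength

**Theorem 3.** *For every $k\ge0$,*
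$$P\subseteq P_k\subseteq(1-2^{-k-1})P.$$
*The factor is best possible, even for divisible coefficients. Moreover, $P_k=P$ for $k\ge\lfloor\log_2b\rfloor$.*

*Proof.* A coefficient chain with $n$ steps has $b^{(n)}\ge1$, so $2^n\le K_nb^{(n)}=\mu_\alpha(b)\le b$. This proves the last claim.

Let $\alpha$ be a coefficient chain with more than $k$ steps. Let $\nu_i$ and $E_i$ be the function and the set of Lemma 1 for the prefix $(\alpha_1,\dots,\alpha_i)$. Then $[0,b]=E_0\supset E_1\supset\cdots$, and $E_{i-1}\setminus E_i$ consists of gaps of length
$$g_i=\alpha_i-b^{(i)}=\kappa_i\alpha_i-b^{(i-1)}.$$
Condition (1) says that $g_1\ge g_2\ge\cdots$. Consecutive intervals of $E_k$ are separated by exactly one gap, of some level $i\le k$.

Let $\sigma=1/(K_{k+1}\alpha_{k+1})$. Define $\varphi$ to be $\sigma$ on $E_k$, to be $\sigma g_{k+1}/g_i$ on $E_{i-1}\setminus E_i$ for $i\le k$, and to be zero elsewhere. Because the $g_i$ are nonincreasing, $\varphi$ is a nonnegative combination of the indicator functions of $E_0,\dots,E_k$. Hence
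$$\Phi(u):=\int_0^u\varphi=\sum_{i=0}^k\lambda_i\nu_i(u)\qquad\text{with }\lambda_i\ge0.$$

An interval of $E_k$ and the gap after it together have $\varphi$-mass $\sigma(b^{(k)}+g_{k+1})=1/K_k$. So $\Phi$ and $\nu_\alpha$ agree at the left endpoint $a$ of every interval of $E_k$. On that interval, Lemma 1(iii) gives
$$\nu_\alpha(a+t)-\nu_\alpha(a)=F_k(t)/K_k\ge\sigma t=\Phi(a+t)-\Phi(a).$$
On the following gap, or beyond $b$ for the last interval, we have $\nu_\alpha=\nu_\alpha(a)+1/K_k\ge\Phi$. Therefore $\nu_\alpha\ge\Phi$ everywhere. For $x\in P_k$ it follows that
$$\sum_j\nu_\alpha(C_j)x_j\ge\sum_i\lambda_i=\Phi(b)=1-\sigma g_{k+1}>1-\frac1{K_{k+1}}\ge1-2^{-k-1}.$$

For sharpness, take the coefficients $M,M^2,\dots,M^{k+1}$ with $M\ge2$, and let $b=1+M+\dots+M^{k+1}$. The chain that uses all the coefficients has $\sum_j\nu_\alpha(C_j)=1-2^{-k-1}$. A coefficient chain with $n\le k$ steps is either a proper prefix of this one, so that $b^{(n)}>M$, or has $\kappa_i>M$ at the first step where it deviates. In both cases $\mu_\alpha(b)>M$, and so
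$$\sum_j\nu_\alpha(C_j)\ge\nu_\alpha(b-1)\ge1-1/\mu_\alpha(b)>1-1/M.$$
Hence $\frac M{M-1}(1,\dots,1)\in P_k$. Letting $M\to\infty$ completes the proof. □

Enumerating the chains with at most $k$ steps gives the following.

**Corollary 4.** *Family (3) can be separated in time $(N+1)^{\log_2b}L^{O(1)}\le L_u^{O(\log L_u)}$. For $0<\varepsilon<1$, it can be $\varepsilon$-separated in time $(N+1)^{\log_2(1/\varepsilon)}L^{O(1)}$. The polyhedron $P$ is described by at most $N+b^{\log_2b}$ inequalities.* □

In particular, the separation problem is not strongly NP-hard unless every problem in NP has a quasi-polynomial algorithm.

### 3.3. Enumeration is optimal

We now match the three bounds of Corollary 4, up to constant factors in the exponents. The two running-time bounds assume ETH.

Each construction produces a function of the form $H(\alpha)=\sum_j\nu_\alpha(C_j)z_j-z_0$ with $z_j\ge0$ and $z_0>0$. We call $(z_1,\dots,z_N)/z_0$ *the point of $H$*. Its slack in the inequality (3) of the chain $\alpha$ is $H(\alpha)/z_0$.

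Let $G$ be a graph on $\{1,\dots,q\}$ whose vertices are partitioned into nonempty independent sets $V_1,\dots,V_k$, where $k\ge2$. By a *clique* we mean one with $k$ vertices. Following a standard device, we label the vertices by a Sidon set:
$$\ell(a)=3(a+2qa^2)\le9q^3.$$
For $a\ne a'$, the sum $\ell(a)+\ell(a')$ determines $a+a'$ and $a^2+a'^2$, and hence determines $\{a,a'\}$.

Use the data (8) with $m=k+1$ and $D=9kq^3+1$. Let $W$ consist of the following windows:

- $(\emptyset,0)$;
- $(\{i\},\ell(a))$ for each vertex $a\in V_i$;
- $(\{i,j\},\ell(a)+\ell(a'))$ for each edge $aa'$ with $a\in V_i$ and $a'\in V_j$.

The coefficients of $X$ are the distinct positive numbers among the $A_i$, the $u_w$ and $u'_w$ for $w\in W$, and $A_m+t$ for $t=0,\dots,D-1$. All of them are at most $b$.

Each clique $Q=\{a_1,\dots,a_k\}$, $a_i\in V_i$, has $h=1+k+\binom k2$ windows: the first one, and those of its vertices and edges. Let $\alpha^Q$ be the chain of Lemma 2(iii) with
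$$v_i=\ell(a_i)\ \ (i\le k),\qquad v_m=D-1-\sum_{i\le k}\ell(a_i).$$
It is a coefficient chain with $b^{(m)}=1$. By Lemma 2(ii), $\pi_w(\alpha^Q)$ is $1$ on the windows of $Q$ and $0$ on all others. Define
$$H(\alpha)=\Lambda B(\alpha)+h-\sum_{w\in W}\pi_w(\alpha),\qquad\text{where }\Lambda=2\cdot16^m|W|. \tag{9}$$
Then $H(\alpha^Q)=0$. The next lemma shows that any chain with small $H$ behaves like a mixture of cliques.

**Lemma 5.** *For every chain $\alpha$, with arbitrary real entries, there are numbers $\lambda_Q\ge0$, indexed by the cliques and with sum $\lambda\le1$, such that*
$$H(\alpha)\ge1-\lambda,\qquad \pi_w(\alpha)\le\sum_Q\lambda_Q\pi_w(\alpha^Q)+2^m(1-\lambda)\quad\text{for }w\in W.$$
*If $\alpha$ is irregular, one can take $\lambda=0$.*

*Proof.* If $\alpha$ is irregular, then $\Lambda B(\alpha)>\Lambda\eta\ge2^m$. Lemma 2(ii) gives both claims with $\lambda=0$.

Let $\alpha$ be regular. Say that a real number $\zeta$ *hits* the window $(T,t)$ if $t\le v(T)+\zeta\le t+1$. For each $T$, it hits at most one window of $W$, because the values $t$ are multiples of $3$. So it hits at most $h$ windows of $W$.

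Suppose it hits $h$ of them. Then $\zeta\in[0,1]$, and $v_i+\zeta\in\ell(a_i)+[0,1]$ for some vertices $a_i\in V_i$. For $i\ne j$ this gives
$$v_i+v_j+\zeta\in\ell(a_i)+\ell(a_j)+[-1,2].$$
The window $(\{i,j\},t)$ hit by $\zeta$ therefore has $|t-\ell(a_i)-\ell(a_j)|\le2$. This difference is a multiple of $3$, so it is zero. By the Sidon property, $a_ia_j$ is an edge. Thus $\zeta$ hits exactly the windows of a clique.

Let $\lambda_Q$ be the probability that $U_m$ hits exactly the windows of $Q$. These events are disjoint, and outside them at most $h-1$ windows are hit. By Lemma 2(ii), $\pi_w(\alpha)$ is the probability that $U_m$ hits $w$. This gives the bound on $\pi_w(\alpha)$, and also $\sum_{w\in W}\pi_w(\alpha)\le h-1+\lambda$. Since $B(\alpha)\ge0$, the bound on $H(\alpha)$ follows. □

We can now prove the main result of this section.

**Theorem 6.** *Separation of family (3) is NP-complete. Under ETH, it cannot be done in time $L_u^{o(\log L_u)}$, and in particular not in pseudo-polynomial time. NP-hardness and the ETH bound also hold if chains with arbitrary real entries are allowed.*

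*Proof.* A violated coefficient chain is a certificate, so the problem is in NP.

Let $x^*$ be the point of $H-1$. Its constant is
$$z_0=\Lambda(2^m-1)+2^m|W|-h+1\ge2^{m-1}\Lambda. \tag{10}$$
The empty chain is irregular, so $x^*$ lies in the linear relaxation by Lemma 5. If $G$ has a clique $Q$, then $x^*$ violates the inequality of $\alpha^Q$. If $G$ has none, then $\lambda=0$ in Lemma 5, and $x^*$ satisfies the inequality of every chain. In binary encoding the construction takes polynomial time. Finding a $k$-clique in a $k$-partite graph is NP-hard, so separation is NP-hard too.

For the ETH bound, observe that $N$, $b$, $z_0$ and all $z_j$ are integers of magnitude at most $2^{O(k)}q^{O(1)}$. We use the usual grouping argument (cf. [2]). Given a graph with $k^2$ vertices, split them into $k$ groups of size $k$. Let $V_i$ be the set of proper 3-colorings of group $i$, which we may assume to be nonempty. Join colorings of different groups when they are compatible.

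The resulting graph $G$ has a clique if and only if the given graph is 3-colorable. Since $q\le k3^k$, we have $L_u=2^{O(k)}$. Separation in time $L_u^{o(\log L_u)}$ would thus decide 3-colorability in time $2^{o(k^2)}$, contradicting ETH. □

The same construction gives a bound that needs no complexity assumption.

**Theorem 7.** *For infinitely many $b$, there is a set $X$ with $N\le b$ such that every extended formulation of $P$ has size $b^{\Omega(\log b)}$.*

*Proof.* Let $G$ be the complete $k$-partite graph in which each $V_i$ is a copy of $\{0,1\}^k$. Then $b=2^{O(k)}$, and the cliques correspond to the vectors $\beta\in\{0,1\}^{k^2}$.

Fix $a\in\{0,1\}^{k^2}$. Each monomial of $(1-a^\top\beta)^2$ involves at most two of the $k$ parts of $\beta$. So there are weights $\omega_w$ on the edge windows and a constant $\omega_0$ with
$$(1-a^\top\beta)^2=\omega_0-\sum_w\omega_w\pi_w(\alpha^\beta)\qquad\text{for all }\beta.$$
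All cliques have the same number of edges. By adding a common constant to the weights and adjusting $\omega_0$, we may assume that all $\omega_w\ge0$. Then $\omega_0\ge0$ as well. Define
$$H_a(\alpha)=\Gamma H(\alpha)+\omega_0-\sum_w\omega_w\pi_w(\alpha),$$
where $\Gamma\ge2^m\sum_w\omega_w$ is large enough that the constant $z_0$ of $H_a$ is positive. By Lemma 5, every chain satisfies
$$H_a(\alpha)\ge(1-\lambda)\Big(\Gamma+\omega_0-2^m\sum_w\omega_w\Big)+\sum_\beta\lambda_\beta(1-a^\top\beta)^2\ge0.$$
So the point $x^a$ of $H_a$ lies in $P$. Moreover, $H_a(\alpha^\beta)=(1-a^\top\beta)^2$. The Fact of Section 2.3 now gives size at least $1.5^{k^2}-1=b^{\Omega(\log b)}$. □

For approximate separation we split a subset sum instance into groups, as in the lower bounds for $k$-SUM [15].

**Theorem 8.** *Under ETH there is a constant $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, family (3) cannot be $\varepsilon$-separated in time $O(L^{c\log_2(1/\varepsilon)})$.*

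*Proof.* Let $m=\lfloor(\log_2(1/\varepsilon)-2)/5\rfloor$, and assume $m\ge2$. Take a subset sum instance with $s$ positive integers of $O(s)$ bits and target $\tau$. Split the numbers into $m$ groups of size at most $\lceil s/m\rceil$. Let $\Sigma_i\ni0$ be the set of subset sums of group $i$ that are at most $\tau$.

Use (8) with $D=\tau+1$. The coefficients are $b-1$ and the numbers $A_i+t$ with $t\in\Sigma_i$. Put
$$H'(\alpha)=2\cdot16^mB(\alpha)+\tfrac12-\pi_{(\emptyset,0)}(\alpha).$$
Its constant satisfies $0<z_0<2\cdot32^m$. By Lemma 2, every irregular chain, including the empty one, has $H'(\alpha)>0$.

Consider a regular coefficient chain. The bound $|v_i|\le2D$ forces $v_i\in\Sigma_i$. Thus $b^{(m)}=\tau+1-\sum_iv_i$ is a positive integer smaller than every coefficient, and the chain ends after $m$ steps. Therefore $\pi_{(\emptyset,0)}(\alpha)=1/b^{(m)}$.

If the subset sum instance has no solution, then always $b^{(m)}\ge2$, and the point of $H'$ lies in $P$. If it has one, Lemma 2(iii) gives a coefficient chain with $H'(\alpha)=-1/2$. The violation is then $1/(2z_0)>2^{-5m-2}\ge\varepsilon$.

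The instance has length $L\le2^{s/m}s^{O(1)}$, it can be built in that time, and $\log_2(1/\varepsilon)\le9m$. The supposed algorithm would therefore solve subset sum in time $(2^{s/m}+2^{9cs})s^{O(1)}$. Let $\delta$ be the ETH constant for subset sum. We obtain a contradiction for $c=\delta/10$ and $m>1/\delta$. □

### 3.4. Comparison with partition inequalities

The shortest path formulation of the knapsack problem gives an extended formulation of $\mathrm{conv}(X)$ of size $O(Nb)$, and hence pseudo-polynomial separation. The partition inequalities behave in the same way.

**Theorem 9.** *Family (6) can be separated with $O(N^3b)$ arithmetic operations, and the relaxation it defines has an extended formulation of size $O(N^2b)$. For binary data, its separation is NP-complete.*

*Proof.* Put $V(1,\beta)=0$. For $2\le i\le N+1$ and $\beta=1,\dots,b$, let
$$V(i,\beta)=\min_l\ \frac1\gamma\Big(\sum_{j=l}^{i-1}\min\{\lceil C_j/C_l\rceil,\gamma\}x_j+V\big(l,\beta-(\gamma-1)C_l\big)\Big).$$
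Here $\gamma=\lceil\beta/C_l\rceil$, and $l<i$ ranges over the indices with $\gamma C_l\le C_i$, or with $C_l\le b$ when $i=N+1$. An empty minimum is $+\infty$. Then $V(N+1,b)$ is the smallest left-hand side in (6).

For the extended formulation, treat the $V(i,\beta)$ with $i\geq2$ as variables. Bound each one above by every term of its minimum, and require $V(N+1,b)\ge1$.

Membership in NP is clear. For hardness, take a subset sum instance $t_1,\dots,t_m$ with target $\tau$, where $0<t_i\le\tau\le\Sigma:=\sum_it_i$. Use (8) with $D=\tau+1$ and the coefficients $1$, $A_i$ and $A_i+t_i$. Write an inequality (6) as $\sum_j\rho(C_j)x_j\ge1$, and take the point of
$$H''(\rho)=\frac{2\Sigma}\eta\Big(2^m\sum_i\rho(A_i)-2^m+1\Big)+\sum_i2^it_i\,\rho(A_i+t_i)-(2\Sigma-\tau+1).$$
By Lemma 2(i), $H''(\rho)\ge0$ whenever $\rho\ge\nu_\alpha$ for some irregular chain $\alpha$. In particular the point lies in the linear relaxation, and only partitions with a regular associated chain can cut it off.

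For such a partition, $\alpha_i\in\{A_i,A_i+t_i\}$, and the set $I=\{i:\alpha_i\ne A_i\}$ has $t(I)\le\tau$. The block led by $\alpha_i$ has $\gamma=2$, and its leader has coefficient $2^{-i}$. If $i\notin I$, then $A_i+t_i$ either lies in that block or leads the preceding one, and in both cases it has coefficient $2^{1-i}$. The first term of $H''$ is nonnegative by domination and Lemma 2(i). Hence
$$H''(\rho)\ge\tau-1-t(I).$$
So a violation implies $t(I)=\tau$. Conversely, if $t(I)=\tau$, the corresponding leaders $\alpha_1,\dots,\alpha_m,1$ define an inequality (6) with $\rho(A_i)=2^{-i}$ for all $i$, and $H''(\rho)=-1$. □

## 4. Separation for Y

Unlike $Y_d$, the set $Y$ inherits the lower bounds of Theorems 6 and 7.

**Theorem 10.** *Separation of family (4) is NP-complete. It can be done in time $L_u^{O(\log L_u)}$, but under ETH not in time $L_u^{o(\log L_u)}$. The relaxation defined by (4) and the bounds can require extended formulations of size $b^{\Omega(\log b)}$ with $N\le b$.*

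*Proof.* Family (4) has one member for each coefficient chain, so membership in NP and the upper bound follow as for $X$. On the face $y=b$, inequality (4) is a positive multiple of (3). Apply Theorem 6 with the point $(x^*,b)$, and apply Theorem 7 to this face. □

## 5. Separation for Z

For $Z$, the chain and the subset $S$ must be chosen together. This is an issue even for $Z_d$. The polynomial optimization algorithm of [16] yields separation over $\mathrm{conv}(Z_d)$, which is a different problem from separating a prescribed family.

### 5.1. Special case of $Z_d$: a polymatroid

Let $c_1>\dots>c_p$ be the distinct capacities. Put $c_{p+1}=1$ and $M_t=c_t/c_{t+1}$. Define integers $d_t\ge0$ and $r_t$ by
$$r_0=b,\qquad r_{t-1}=d_tc_t+r_t,\qquad 0<r_t\le c_t.$$
Then $d_t+1\le M_{t-1}$ for $t\ge2$. For $z\in\mathbb R_+^p$, start from $f_1=1$ and $g_1=0$, and compute
$$e_t=g_t+d_tf_t-z_t,\qquad f_{t+1}=\big(f_t+\min\{e_t,0\}\big)^+,\qquad g_{t+1}=M_te_t^+ \tag{11}$$
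for $t=1,\dots,p$, where $a^+=\max\{a,0\}$. Put $\psi(z)=r_pf_{p+1}+g_{p+1}$.

**Lemma 11.**

(i) *$\psi$ is convex, and $\psi(z)\ge\mu_\alpha(b)-\sum_t\mu_\alpha(c_t)z_t$ for every chain $\alpha$.*

(ii) *For each $a\in\mathbb R^p_+$, the difference $\psi(z+a)-\psi(z)$ is nonpositive and nondecreasing in $z$.*

(iii) *$\psi(0)=b$, and $\psi(z)\le(b-\sum_tc_tz_t)^+$ for integer $z$.*

*Proof.* (i) Let $\Pi$ be the set of nonnegative vectors $(\phi_0,\dots,\phi_p,w_1,\dots,w_{p+1})$ with $w_{p+1}\le1$, $\phi_p\le r_p$, and
$$\phi_t\le w_t\le M_tw_{t+1},\qquad \phi_{t-1}\le d_tw_t+\phi_t\qquad\text{for }t=1,\dots,p.$$
For every chain, the choice $\phi_t=\mu_\alpha(r_t)$, $w_t=\mu_\alpha(c_t)$ lies in $\Pi$. This follows from monotonicity, subadditivity and $\mu_\alpha(u)\le u$. On $\Pi$ we have
$$f_t\phi_{t-1}+g_tw_t-z_tw_t\ \le\ f_t\phi_t+e_tw_t\ \le\ f_{t+1}\phi_t+g_{t+1}w_{t+1}.$$
Summing over $t$ gives
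$$\phi_0-\sum\nolimits_{t=1}^pw_tz_t\le\psi(z). \tag{12}$$

We now exhibit a point $(\phi(z),w(z))\in\Pi$ that attains equality. If $f_{p+1}=0$, consider the first $t$ with $f_{t+1}=0$. Then $e_t<0$, so $g_{t+1}=0$, and all later values of $f$ and $g$ vanish. Thus $\psi(z)=0$, and we take the zero vector.

If $f_{p+1}>0$, put $w_{p+1}=1$ and $\phi_p=r_p$. For $t=p,\dots,1$, put
$$w_t=\begin{cases}\phi_t&\text{if }e_t<0,\\ M_tw_{t+1}&\text{if }e_t\ge0,\end{cases}\qquad \phi_{t-1}=d_tw_t+\phi_t. \tag{13}$$
We have $\phi_p\le M_p$ and, inductively, $\phi_{t-1}\le(d_t+1)w_t\le M_{t-1}w_t$ for $t\ge2$. So this point lies in $\Pi$, and it makes every inequality leading to (12) tight. Hence $\psi$ is the maximum over $\Pi$ of the affine functions in (12), which proves (i).

(ii) Let $z\le z'$. By induction in (11), each of $e_t$, $f_t$ and $g_t$ is no larger for $z'$ than for $z$. We claim that $w(z')\le w(z)$. This is clear if $f_{p+1}$ vanishes for $z'$. Otherwise both points are given by (13), and the first case of (13) applies to $z'$ whenever it applies to $z$. Downward induction on $w$ and $\phi$ together, using $w_t\le M_tw_{t+1}$, proves the claim.

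By (i), $-(w_1(z),\dots,w_p(z))$ is a subgradient of $\psi$ at $z$. Therefore
$$\psi(z+a)-\psi(z)=-\int_0^1\sum\nolimits_{t=1}^pa_t\,w_t(z+sa)\,ds,$$
which is nonpositive and nondecreasing in $z$.

(iii) If all $e_t\ge0$, as happens for $z=0$, then $f_{p+1}=1$ and $c_{t+1}g_{t+1}=c_tg_t+c_t(d_t-z_t)$. Hence $\psi(z)=b-\sum_tc_tz_t$. Otherwise, for integer $z$, the first negative $e_t$ is at most $-1$. Then $f_{t+1}=0$ and $\psi(z)=0$. □

For $x\ge0$ and $S\subseteq J$, let $z^S_t=\sum_{j\in S:\,C_j=c_t}x_j$ and $R_x(S)=b-\psi(z^S)$.

**Theorem 12.** *For $Z_d$, the function $R_x$ is nondecreasing and submodular, with $R_x(\emptyset)=0$. A point $(x,y)$ of the linear relaxation satisfies family (5) if and only if $y(S)\le R_x(S)$ for all $S\subseteq J$. Consequently, family (5) can be separated in polynomial time for $Z_d$.*

*Proof.* The properties of $R_x$ follow from Lemma 11(ii) and (iii). By Lemma 11(i), $y(S)\le R_x(S)$ implies every inequality (5) for $S$.

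Conversely, suppose these inequalities hold for $S$. By Section 2.1, the point $((x_j)_{j\in S},y(S))$ lies in the convex hull of the set $Y_d$ with the capacities indexed by $S$. By Lemma 11(iii), the convex constraint $y+\psi(z^S)\le b$ holds on that set, and hence on its convex hull. So $y(S)\le R_x(S)$.

Recursion (11) evaluates $R_x$ in polynomial time. We can therefore minimize the submodular function $R_x(S)-y(S)$ in polynomial time [7]. If the minimum is negative, separation for $Y_d$ on the minimizing set $S$ returns a violated member of (5). □

### 5.2. Arbitrary coefficients

**Theorem 13.** *For $Z$, separation of family (5) is NP-complete. It can be done in time $L_u^{O(\log L_u)}$, but under ETH not in time $L_u^{o(\log L_u)}$.*

*Proof.* Membership in NP is clear. For a fixed coefficient chain, a best set $S$ is easy to find. Take all $j$ with $y_j>\mu_\alpha(C_j)x_j$. For each entry of $\alpha$ not yet represented, add an index of that capacity which maximizes $y_j-\mu_\alpha(C_j)x_j$. Enumerating the chains gives the upper bound.

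For the lower bounds, take the instance and the point $x^*$ of Theorem 6, and let $j_1$ be the index with $C_{j_1}=A_1$. We have $\sum_{i\ge2}A_i\le b/8$, $u_w+u'_w<b$ and $|W|\le\Lambda/8$. So (9) and (10) give
$$\sum_{j\ne j_1}C_jx_j^*\le\frac{2^m(\Lambda b/8+|W|b)}{2^{m-1}\Lambda}\le\frac b2. \tag{14}$$
Put $y_j^*=C_jx_j^*$ for $j\ne j_1$, and choose $y^*_{j_1}$ so that $y^*(J)=b$. By (14) and $\sum_jC_jx_j^*\ge b$, the point $(x^*,y^*)$ lies in the linear relaxation of $Z$.

If $G$ has a clique $Q$, then (5) is violated for $S=J$ and $\alpha=\alpha^Q$. Suppose $G$ has no clique, so that $x^*$ satisfies (3) for every chain. We show that (5) holds for every $S$.

If $j_1\in S$, then
$$b-y^*(S)=\sum_{j\notin S}C_jx_j^*\ge\sum_{j\notin S}\mu_\alpha(C_j)x_j^*,$$
so (5) follows from (3).

If $j_1\notin S$, consider for each $j\in S$ the point of $Z$ whose only nonzero entries are $x_j=\lfloor b/C_j\rfloor$ and $y_j=C_jx_j$. Give it the weight $x_j^*/\lfloor b/C_j\rfloor\le2C_jx_j^*/b$. By (14) these weights sum to at most $1$, and we give the remaining weight to the origin. The resulting point of $\mathrm{conv}(Z)$ agrees with $(x^*,y^*)$ on $S$, so (5) holds by validity.

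Thus the reduction of Theorem 6 applies to $Z$, with the same size bounds. □

## 6. Conclusion

With divisible coefficients, the n-step MIR inequalities of [11] can be separated in polynomial time for all three sets: for $X_d$ and $Y_d$ by [16], and for $Z_d$ by Theorem 12. With arbitrary coefficients, separation is NP-complete for all three. Under ETH, its complexity on unary data is quasi-polynomial, with an exponent of order $\log L_u$.

For $X$, strengthening the partition inequalities to n-step MIR inequalities raises the worst-case size of an extended formulation from pseudo-polynomial to quasi-polynomial. Nevertheless, four steps already give at least $31/32$ of the bound of the whole family, for every nonnegative objective. Our upper bounds concern parameters chosen among the coefficients, and we have not determined the best constants in the exponents.
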